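# Fairness to Every Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every feature, together with a threshold, splits a population into two groups. We ask how accurate a least squares predictor can be if it satisfies statistical parity (SP) for all of these splits at once. For one protected attribute, the explained variance is known to equal the variance of a Wasserstein barycenter. We prove that, for any number of weakly dependent protected features, it equals the variance of the averaged additive regression quantile of the Bayes predictor up to a constant factor. This factor is absolute for independent features. Under a Gaussian copula it depends only on the extreme eigenvalues of the correlation matrix. It does not depend on the number of features, their marginal distributions or the target. Counterexamples show that neither the factor nor a restriction on the dependence can be dropped. For categorical features whose values have probability at least $p$, full SP therefore retains a fraction of order $p$ of the variance that can be explained under mere equality of group means, and this order is optimal. Protecting pairs of features is different: for $d$ independent fair coins, the worst-case fraction falls to order $1/d$.

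## 1. Introduction

Group fairness criteria compare the predictions that an algorithm makes for different groups of people. The simplest one is statistical parity (SP), which requires the prediction to have the same distribution in each group. Before it can be applied, someone has to decide which groups to protect. Rychener, Taşkesen and Kuhn [20, Section 2] point out that every feature $X_i$ and every threshold $t$ give rise to a candidate attribute $\mathbb 1_{X_i\le t}$. They remark that only constant predictors are fair to all subpopulations, and they go on to discuss how to select a few attributes.

This remark is correct if all measurable sets count as subpopulations. The threshold groups, however, leave room for non-constant predictors. For example, the parity of two fair coins is independent of each coin. We thus ask: *how much can a predictor explain if it is fair to every threshold group of every feature?*

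**Contributions.** Our main result (Theorem 1) determines this quantity up to a constant factor. For each level $\tau$, fit an additive model to the Bayes predictor by $\tau$-quantile regression, and average the fit over the population. The variance of this average under a uniformly random $\tau$ bounds the variance explained by any fair predictor. We show that some fair predictor attains a fixed fraction of the bound, in any dimension, if the features are independent or have a well-conditioned Gaussian copula. We then compare SP with the much weaker requirement of equal group means, under which a variance $I$ can be explained. For independent features, explicit fair predictors explain at least $I^2/144$ if the target lies in $[0,1]$ (Theorem 2), and at least $pI/52$ if all feature values have probability at least $p$ (Theorem 3). Both orders are optimal. Finally, we determine the worst-case cost of protecting pairs of independent coins (Theorem 4).

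**Related work.** Least squares regression under SP with one attribute was solved by Chzhen et al. [5] and Le Gouic et al. [16]. The solution has been extended to other losses [8] and to predictors that do not observe the attribute [7]. Several attributes can be merged into one, but this demands independence from their joint vector and leaves only constants when all features are protected. Hu et al. [12] treat the attributes sequentially, and Kearns et al. [14] show that parity for individual attributes need not extend to their intersections.

Our constraint also appears in information theory as *perfect sample privacy*. For finite alphabets, Rassouli et al. [19] determine when an informative output exists and maximize its mutual information by a linear program over the joint alphabet. The constraint is further related to multistochastic transport [9] and to resilient Boolean functions, which are dual to $\mathcal L^1$-approximation [6]. To our knowledge, no earlier work characterizes the accuracy attainable with many features up to a dimension-free factor.

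Our upper bound follows from the duality of Koenker and Bassett [15]. Carlier et al. [3] showed that scores satisfying a mean-independence constraint correspond to *nested* solutions of these dual problems. The new part is the lower bound, which shows that nestedness costs only a constant factor. Its proof uses knockoffs [2], Riesz products, the functional with which Montgomery-Smith [18] describes Rademacher sums, and the argument behind the level-one inequality [22].

Section 2 sets up the problem, and Section 3 states the characterization. Section 4 presents explicit predictors, and Section 5 discusses limitations. The proofs are collected in the appendix.

**Notation.** We write $\|\cdot\|_2$ for the norm of $\mathcal L^2(\mathbb P)$ and $\perp$ for independence. A random variable is *centered* if its mean is zero. All functions are Borel measurable, and we often identify a function of $X$ with the random variable it defines. The index $i$ ranges over $\{1,\dots,d\}$.

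## 2. Statistical Parity for All Threshold Groups

We predict a square-integrable output $Y$ from a feature vector $X=(A,W)$. The real-valued features $A=(A_1,\dots,A_d)$ are protected. The vector $W$ collects any other features and may be absent. A *predictor* is a square-integrable random variable $Z=h(X,\xi)$, where the lottery $\xi$ is uniform on $[0,1]$ and independent of $(X,Y)$.

**Definition 1 (Feature-wise parity).** A predictor $Z$ is *fair* if it satisfies SP with respect to $\mathbb 1_{A_i\le t}$ for all $i$ and $t\in\mathbb R$, that is, if $Z\perp A_i$ for every $i$. The *fair gain* is
$$R=\operatorname{Var}(Y)-\inf_{Z\text{ fair}}\mathbb E[(Y-Z)^2].$$

Let $f=\mathbb E[Y|X]-\mathbb E[Y]$ be the centered Bayes predictor. Any function of a fair predictor is fair, and therefore
$$R=\sup_{Z\text{ fair}}\big\|\mathbb E[f|Z]\big\|_2^2,\qquad\text{and}\qquad \mathbb E[Zf]\le\sqrt R\,\|Z\|_2\ \text{ for every fair }Z.\tag{1}$$

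**Example 1 (Sums and products).** Let $X=A$ consist of two independent standard normal variables. If $Y=A_1+A_2$, then every fair predictor is uncorrelated with $Y$, and $R=0$. If $Y=A_1A_2$, then $Z=\frac2\pi\operatorname{sign}(A_1A_2)$ is fair and explains the share $4/\pi^2>40\%$ of the variance of $Y$. □

The lottery is only a convenience when the features are continuous.

**Proposition 1 (Deterministic predictors suffice).** *If $X$ has at least two components and a Lebesgue density, then $R$ does not change when only predictors of the form $h(X)$ are admitted.*

Let $\mathcal V$ be the space of additive functions $\ell=\sum_i\ell_i(A_i)$ with bounded components. We define the *non-additive variance* as
$$I=\inf_{\ell\in\mathcal V}\|f-\ell\|_2^2 .$$
By orthogonal projection, $I$ is the gain attainable if we only require equal group means, $\mathbb E[Z|A_i]=\mathbb E[Z]$, as in [1]. In the utilitarian language of [20], equal means satisfy a risk-neutral individual, whereas SP satisfies every utility function. Any family of utility functions that contains the identity thus leads to a gain between $R$ and $I$.

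## 3. Fair Prediction and Additive Quantile Regression

Let $\rho_\tau(y)=\max\{\tau y,(\tau-1)y\}$ be the loss function of quantile regression at level $\tau\in[0,1]$.

**Definition 2 (Barycentric variance).** We set
$$g(\tau)=\inf_{\ell\in\mathcal V}\mathbb E[\rho_\tau(f-\ell)]\qquad\text{and}\qquad B=\int_0^1g'(\tau)^2\,\mathrm d\tau .$$

The function $g$ is an infimum of affine functions and hence concave. If $\ell_\tau$ attains the infimum and $g$ is differentiable at $\tau$, then $-g'(\tau)=\mathbb E[\ell_\tau]$. Thus, $-g'$ is a population version of the averaged regression quantile of [13]. For $d=1$ it is the average of the conditional quantile functions of $f$, which is the quantile function of the Wasserstein barycenter. In our notation, the results of [5, 16] give $R=B$ for one categorical attribute.

The value $g(\tau)$ is also the payoff of the best fair rule for selecting a fraction $1-\tau$ of the population.

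**Lemma 1 (Fair selection, cf. [15]).** *For $\tau\in(0,1)$, $g(\tau)$ is the maximum of $\mathbb E[\phi f]$ over all functions $\phi$ of $X$ with $0\le\phi\le1$ and $\mathbb E[\phi|A_i]=1-\tau$ for every $i$.*

**Proposition 2 (Upper bounds).** *For every distribution of $(X,Y)$ we have $R\le B\le I$.*

The selections obtained by thresholding one predictor are nested. The optimal selections in Lemma 1 need not be nested when $d\ge2$. The next two examples, which are verified in the appendix, show that this matters.

**Example 2 (The identity $R=B$ fails).** Let $X=A$ consist of three independent uniform signs, and set $Y=A_1A_2+A_1A_3+A_2A_3+2A_1A_2A_3$. Then $R=4$ and $B\ge9/2$. □

**Example 3 (The ratio $B/R$ is unbounded).** Fix $L\in\mathbb N$ and $0<\varepsilon\le4^{-L}/2$. Let $X=(A_1,A_2)$ take values in $\{0,\dots,L\}\times\{0,1\}$, with $\mathbb P[A_1=j]=4^{-j}$ for $j\ge1$. Suppose that each of the cells $E_j=\{A_1=j,\ A_2\ne\mathbb 1_{j\ne0}\}$, $j=0,\dots,L$, has probability $\varepsilon$. Set $Y=\varepsilon^{-1/2}\sum_{j=1}^L2^j\mathbb 1_{E_j}$. Then $B\ge L/12$, whereas $\limsup_{\varepsilon\to0}R\le4$. □

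In Example 3 one feature is almost a function of the other. The following assumption excludes this.

**Assumption 1 (Weak dependence).** There are $\kappa\ge1$ and a random vector $A'$ with the following properties.

(a) The law of $(A,A')$ does not change when $A_i$ and $A_i'$ are swapped, for any $i$.

(b) $\operatorname{Var}(w(A_i))\le\frac\kappa2\,\mathbb E[(w(A_i)-w(A_i'))^2]$ for all $i$ and all square-integrable $w$.

(c) $\mathbb E\big[\prod_iw_i(A_i,A_i')\big]\le\prod_i\mathbb E[w_i(A_i,A_i')^\kappa]^{1/\kappa}$ for all $w_i\ge0$.

Property (a) says that $A'$ is a knockoff copy of $A$ [2]. Property (b) says that the copy differs enough from the original, and (c) limits the dependence across features.

**Proposition 3 (Weakly dependent models).** *Independent features satisfy Assumption 1 with $\kappa=1$. If $A_i=a_i(G_i)$ for arbitrary functions $a_i$ and a Gaussian vector $G$ whose correlation matrix has eigenvalues in $[\alpha,\beta]$ with $\alpha>0$, then Assumption 1 holds with $\kappa=\max\{1/\alpha,2\beta\}$.*

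We can now state our main result.

**Theorem 1 (Characterization of the fair gain).** *There is an absolute constant $C$ such that, under Assumption 1,*
$$\frac{B}{C\kappa^7}\ \le\ R\ \le\ B .$$
*If, in addition, each $A_i$ is discrete and each of its values has probability at least $p$, then*
$$\frac{p\,I}{C\kappa^7}\ \le\ R\ \le\ I .$$

The theorem places no condition on $d$, on the unprotected features, or on the target beyond square integrability. Its proof first allows selections that take *at most* a fraction $u$ of every group. People can be removed from such selections freely, so selections at different rates can be made disjoint. Exact parity is then restored by the following lemma.

**Lemma 2 (Completion).** *Let Assumption 1 hold, and set $\Gamma=10^4\kappa^{7/2}$. Let $u\in(0,1]$, and let $\chi$ be a function of $X$ with $0\le\chi\le1$ and $\mathbb E[\chi|A_i]\le u$ for every $i$. Then there are a function $\zeta$ of $A$ and a constant $c\le\Gamma u$ such that*
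$$0\le\zeta\le\Gamma u^{3/4}\qquad\text{and}\qquad\mathbb E[\chi+\zeta\,|\,A_i]=c\quad\text{for every }i.$$

The pointwise bound on $\zeta$ is the essential part. It is summable over the rates $u=4^{-j}$, so all selections can be completed at the same time.

## 4. Explicit Predictors for Independent Features

For independent features, the comparison of $R$ with $I$ can be made with moderate constants. We begin with bounded targets and arbitrary marginal distributions.

**Theorem 2 (Bounded targets).** *If $A_1,\dots,A_d$ are independent and $0\le Y\le1$, then there is a centered fair predictor $Z\in\{-1,1\}$ with $\mathbb E[Zf]\ge I/12$. Hence,*
$$I^2/144\le R\le I .$$

For a binary label $Y$, the classifier $(1+Z)/2$ is fair to every threshold group and has accuracy at least $1/2+I/12$.

For categorical features we place each person in a random pool that is balanced in every feature, and we predict from the pool alone. The pools do not depend on the target. They are Latin hypercube samples [17], which are known to filter out the additive part of a function [21].

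**Theorem 3 (Categorical features).** *Let $A_1,\dots,A_d$ be independent and discrete, and let each of their values have probability at least $p\in(0,1/2]$. Then $R\ge pI/52$. If every $A_i$ is uniform on $q$ values, then*
$$R\ge\frac29\,I\quad(q=2),\qquad R\ge\frac1q\Big(1-\frac1{(q-1)^2}\Big)I\quad(q\ge3).$$

**Example 4 (Sharpness).** Let $W$ be a uniform sign independent of $A$, let $E$ be an event of probability $p$ determined by $A_1$, and set $Y=(1+W\mathbb 1_E)/2$. Then $I=p/4$. Every fair $Z$ satisfies $|\mathbb E[f|Z]|\le\mathbb P[E|Z]/2=p/2$, and so $R\le pI=4I^2$. Hence, neither the order $p$ in Theorems 1 and 3 nor the exponent $2$ in Theorem 2 can be improved. The constant for uniform features is asymptotically exact as $q\to\infty$. □

All of these guarantees are independent of $d$. This changes once intersections are protected. Define $R_2$ and $I_2$ like $R$ and $I$, with the pairs $(A_i,A_j)$ in place of the individual features.

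**Theorem 4 (Pairs of features).** *If $A$ consists of $d\ge2$ independent uniform signs, then $R_2\ge I_2/(12d)$. For some choice of $W$ and $Y$ we have $I_2>0$ and $R_2\le I_2/d$.*

## 5. Concluding Remarks

Parity for every threshold group removes the additive part of the target. Under weak dependence, additive quantile regression measures how much of the remainder can still be predicted. This also shows a limitation of audits that examine one feature at a time: a predictor can pass all of them exactly, in every integral probability metric, and still depend strongly on the protected features. Our predictors exploit intersections and lotteries, and we do not propose them for deployment.

The results concern the squared loss and a known distribution. Our proof gives $C\le10^{12}$ without any attempt at optimization, while Example 2 only shows that $C\ge9/8$. The best constant and the best dependence on $\kappa$ remain open. We also do not know whether the dependence on the largest eigenvalue $\beta$ can be removed for Gaussian copulas.

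## Appendix: Proofs

Appendix A.1 treats the auxiliary results and examples. Appendix A.2 proves Lemma 2 and Theorem 1, and Appendix A.3 proves the results of Section 4.

### A.1. Auxiliary Results and Examples

**Proof of Proposition 1.** We use an extreme point argument in the spirit of [10]. Rounding preserves fairness, so it suffices to treat a fair $Z$ with finitely many values $z_k$. Consider all tuples $(\phi_k)$ of non-negative functions of $X$ with $\sum_k\phi_k=1$ and $\mathbb E[\phi_k|A_i]=\mathbb P[Z=z_k]$ for all $i$ and $k$. They form a convex, weakly compact set in $\mathcal L^2$. The loss $\sum_k\mathbb E[\phi_k(Y-z_k)^2]$ is affine and weakly continuous on this set, and so it is minimized at an extreme point.

Suppose that this extreme point is not $\{0,1\}$-valued. Then there are $k\ne l$, $\varepsilon>0$ and a set $E$ of positive Lebesgue measure on which $\phi_k$, $\phi_l$ and the density $\pi$ of $X$ exceed $\varepsilon$. By the Lebesgue density theorem, $E$ fills more than three quarters of some cube of side $2s$. Halve this cube along the first two coordinate directions $e_1$ and $e_2$. One quarter then contains a set $F$ of positive measure such that the disjoint sets $F$, $F+se_1$, $F+se_2$ and $F+se_1+se_2$ all lie in $E$. The function
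$$w=\big(\mathbb 1_F-\mathbb 1_{F+se_1}-\mathbb 1_{F+se_2}+\mathbb 1_{F+se_1+se_2}\big)/\pi$$
satisfies $|w|\le1/\varepsilon$ and $\mathbb E[w|A_i]=0$ for every $i$. Both perturbations $(\phi_k\pm\varepsilon^2w,\ \phi_l\mp\varepsilon^2w)$ are feasible, which contradicts extremality. ∎

**Proof of Lemma 1.** We have $\mathbb E[\rho_\tau(f-\ell)]=\max_{0\le\phi\le1}\mathbb E[(\phi-1+\tau)(f-\ell)]$. The objective is bi-affine, and $\phi$ ranges over a convex, weakly compact subset of $\mathcal L^2$. By the minimax theorem we may interchange this maximum with the infimum over $\ell\in\mathcal V$. That infimum equals $\mathbb E[\phi f]$ if $\mathbb E[\phi|A_i]=1-\tau$ for all $i$, and it equals $-\infty$ otherwise. ∎

We will use the majorization inequality of Hardy, Littlewood and Pólya [11]. If $g_1$ and $g_2$ are continuous concave functions on $[0,1]$ that vanish at both endpoints, then
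$$g_1\le g_2\quad\Longrightarrow\quad\int_0^1(g_1')^2\le\int_0^1(g_2')^2.\tag{2}$$

**Proof of Proposition 2.** For a centered $V\in\mathcal L^2$ with quantile function $Q_V$, set
$$g_V(\tau)=\inf_{c\in\mathbb R}\mathbb E[\rho_\tau(V-c)]=\int_\tau^1Q_V(s)\,\mathrm ds.$$
Then $\int_0^1(g_V')^2=\|V\|_2^2$. For every centered $\ell\in\mathcal V$ we have $0\le g\le g_{f-\ell}$. Thus, $g$ is continuous and vanishes at both endpoints, and (2) gives $B\le I$.

Now let $Z$ be fair, and set $V=\mathbb E[f|Z]$. Selecting the largest values of $V$, with fractional selection at a tie, gives $\psi(V)\in[0,1]$ with $\mathbb E[\psi(V)]=1-\tau$ and $\mathbb E[\psi(V)V]=g_V(\tau)$. The function $\phi=\mathbb E[\psi(V)|X]$ is feasible in Lemma 1, and $\mathbb E[\phi f]=g_V(\tau)$. Hence $g_V\le g$, and (1) and (2) give $R\le B$. ∎

**Verification of Example 2.** A law on $\{-1,1\}^3$ with uniform marginals has a density of the form $w(a)+b\,a_1a_2a_3$, where $w$ is even and $w\ge|b|$. It is therefore a mixture of the uniform laws on the four antipodal pairs and on the two parity classes. The means of $Y$ under these laws are $3,-1,-1,-1$ and $2,-2$, respectively.

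Decompose in this way the conditional law of $A$ given a fair $Z$. The conditional laws average to the uniform law, so the four pairs receive equal total weights, and so do the two classes. Jensen's inequality gives $R\le\max\{3,4\}$, and $Z=2A_1A_2A_3$ attains the value $4$.

The selections $\{A_1A_2A_3=1\}$ and $\{A_1=A_2=A_3\}$ show that $g(1/2)\ge1$ and $g(3/4)\ge3/4$. Thus, $g$ dominates the concave piecewise linear function with these values and slopes $2,-1,-3$. By (2), $B\ge2+\frac14+\frac94=\frac92$. ∎

**Verification of Example 3.** Let $Z$ be fair, and set $x_j=\mathbb P[E_j|Z]$. Then $x_j\le4^{-j}$ for $j\ge1$. The function $\sum_{j\ge1}\mathbb 1_{E_j}-\mathbb 1_{E_0}=\mathbb 1_{A_1\ne0}-A_2$ is additive, and so $\sum_{j\ge1}x_j=x_0+(L-1)\varepsilon$. Scale the $x_j$, $j\geq 1$, down to numbers $y_j$ with sum $x_0$. Then
$$\Big(\sum_j2^jy_j\Big)^2\le2\sum_j2^jy_j\sum_{k\ge j}2^{-k}\le4x_0 .$$
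Hence $0\le\mathbb E[Y|Z]\le2\sqrt{x_0/\varepsilon}+L2^L\sqrt\varepsilon$. As $\mathbb E[x_0]=\varepsilon$, we obtain $\sqrt R\le2+L2^L\sqrt\varepsilon$.

Next, fix $j\ge1$, set $u_j=4^j\varepsilon\le1/2$, and start from the selection $\phi\equiv u_j$. In each of the rows $A_1=j$ and $A_1=0$, move selected mass $(1-u_j)\varepsilon$ into the cell $E_j$ or $E_0$ from the other cell of the row. This is feasible because $u_j(4^{-j}-\varepsilon)=(1-u_j)\varepsilon$, and it preserves both marginals. Lemma 1 gives $g(1-u_j)\ge\sqrt{u_j}/2$. For $w=\sum_ju_j^{-1/2}\mathbb 1_{(1-u_j,1)}$ we have $\int_0^1 w^2=\sum_{j,k}2^{-|j-k|}\le3L$, and therefore
$$\frac L2\le\sum_ju_j^{-1/2}g(1-u_j)=-\int_0^1w\,g'\le\sqrt{3LB}.$$
This shows that $B\ge L/12$. ∎

**Proof of Proposition 3.** For independent features, let $A'$ be an independent copy of $A$.

In the Gaussian case we may assume that $G\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Thus, $\alpha\le1\le\beta$. Write $G=H+\sqrt\alpha\,U$ and $G'=H+\sqrt\alpha\,U'$, where $H\sim\mathcal N(0,\Sigma-\alpha\,\mathrm{Id})$ and the standard normal vectors $U$ and $U'$ are independent. Set $A_i'=a_i(G_i')$. Property (a) is clear.

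The correlation of $G_i$ and $G_i'$ is $1-\alpha$. Expanding in Hermite polynomials gives $\operatorname{Cov}(w(G_i),w(G_i'))\le(1-\alpha)\operatorname{Var}(w(G_i))$, which is (b) with constant $1/\alpha$.

For (c) we use [4, Theorem 1(i)]. It states that if a centered Gaussian vector $(V_1,\dots,V_d)$ with blocks $V_i$ has covariance $T\preceq\kappa\operatorname{diag}(T_{11},\dots,T_{dd})$, then $\mathbb E[\prod_iw_i(V_i)]\le\prod_i\mathbb E[w_i(V_i)^\kappa]^{1/\kappa}$ for all $w_i\ge0$. Take $V_i=(G_i+G_i',\,G_i-G_i')/\sqrt2$. The first components have covariance $2\Sigma-\alpha\,\mathrm{Id}$, with diagonal entries $2-\alpha\ge1$. The second components are independent of the first and have covariance $\alpha\,\mathrm{Id}$. The condition thus holds for $\kappa\ge2\beta$. ∎

### A.2. Proof of the Main Theorem

We first show that small perturbations of the marginals can be realized by a density whose bound does not involve $d$.

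**Lemma 3 (Prescribed marginals).** *Let Assumption 1 hold, set $\gamma=1/(176\kappa^3)$, and let $t\ge1$ be an integer. Let $r_i$ be centered functions of $A_i$ with $|r_i|\le1$ and $\sum_i\|r_i\|_2^2\le t$. Then there is a function $\eta$ of $A$ with $0\le\eta\le4e^t$ and $\mathbb E[\eta|A_i]=1+\gamma r_i$ for every $i$.*

**Proof.** Call $\eta$ admissible if $0\le\eta\le4e^t$ and $\mathbb E[\eta]=1$. The tuples $(\mathbb E[\eta|A_i]-1)_i$ with $\eta$ admissible form a convex, weakly compact subset of the Hilbert space of tuples of centered square-integrable functions $\ell_i(A_i)$. By the separation theorem, it suffices to find for every such tuple $(\ell_i)_i$ an admissible $\eta$ with
$$\mathbb E\Big[\eta\sum_i\ell_i\Big]\ge\gamma\sum_i\mathbb E[r_i\ell_i].\tag{3}$$
Set $\Delta_i=\ell_i(A_i)-\ell_i(A_i')$ and
$$K=\max\Big\{\sum_is_i\Delta_i:\ |s_i|\le1,\ \sum_is_i^2\le t\Big\},\qquad\bar K=\mathbb E[K].$$

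*Step 1: The left side of (3) can be made at least $\bar K/4$.* Let $s=s(A,A')$ be a measurable maximizer. Then $s_i\Delta_i\ge0$ for all $i$. Draw independent uniform signs $\epsilon_i$, independently of $(A,A')$. Define $M_k=\prod_{i\le k}(1+s_i\epsilon_i)$, let $\sigma$ be the first $k$ with $M_k>2e^t$ (infinite if there is none), and set $M=M_{\sigma\wedge d}$. Thus, $0\le M\le4e^t$.

Write $\mathbb E_\epsilon$ for the expectation over the signs. As $(M_k)$ is a martingale, $\mathbb E_\epsilon[M]=1$ and $\mathbb E_\epsilon[M^2]\le\prod_i(1+s_i^2)\le e^t$. The identity $M=1+\sum_i\mathbb 1_{\sigma\ge i}M_{i-1}s_i\epsilon_i$ gives $\mathbb E_\epsilon[M\epsilon_i]=q_is_i$, where
$$q_i=\mathbb E_\epsilon[M\mathbb 1_{\sigma\ge i}]\ge1-\mathbb E_\epsilon[M\mathbb 1_{M>2e^t}]\ge\tfrac12 .$$

Let $\tilde A_i=A_i$ if $\epsilon_i=1$ and $\tilde A_i=A_i'$ otherwise. By (a), $\tilde A$ has the law of $A$, and so $\eta(a)=\mathbb E[M|\tilde A=a]$ is admissible. We have $\ell_i(\tilde A_i)=\frac12(\ell_i(A_i)+\ell_i(A_i'))+\frac12\epsilon_i\Delta_i$, and $\ell_i$ is centered. Therefore,
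$$\mathbb E\Big[\eta\sum_i\ell_i\Big]=\mathbb E\Big[M\sum_i\ell_i(\tilde A_i)\Big]=\frac12\,\mathbb E\Big[\sum_iq_is_i\Delta_i\Big]\ge\frac{\bar K}4 .$$

*Step 2: $\bar K$ controls the differences $\Delta_i$.* Let $S=\sum_iw_i(A_i,A_i')$ with $0\le w_i\le1$. Since $e^{-\kappa w_i/t}\le1-w_i/(2t)$, property (c) gives $\mathbb E[e^{-S/t}]\le\exp(-\mathbb E[S]/(2\kappa t))$. The bounds $\frac12\min\{y,1\}\le1-e^{-y}\le\min\{y,1\}$ for $y\ge0$ then imply
$$\mathbb E[\min\{S,t\}]\ge t\big(1-\mathbb E[e^{-S/t}]\big)\ge\frac{\min\{\mathbb E[S],t\}}{4\kappa}.\tag{4}$$

Fix any $\lambda>4\kappa\bar K/t$. Set $v_i=\min\{|\Delta_i|/\lambda,1\}$ and $S=\sum_iv_i^2$. The feasible choice $s_i=\operatorname{sign}(\Delta_i)\,v_i\min\{1,t/S\}$ shows that $K\ge\lambda\min\{S,t\}$. By (4) and the choice of $\lambda$,
$$\sum_i\mathbb E[v_i^2]<t.\tag{5}$$

Let $n(y)$ be the number of indices with $|\Delta_i|>y$. The integral $\int_0^\infty\min\{n(y),t\}\,\mathrm dy$ is the sum of the $\min\{t,d\}$ largest $|\Delta_i|$, which is at most $K$. For $y\ge\lambda$ we have $\mathbb E[n(y)]<t$ by (5). Applying (4) to $n(y)$ yields
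$$\sum_i\mathbb E[(|\Delta_i|-\lambda)^+]=\int_\lambda^\infty\mathbb E[n(y)]\,\mathrm dy\le4\kappa\bar K<\lambda t.\tag{6}$$

*Step 3: $\bar K$ controls the right side of (3).* Adding a constant to $\ell_i$ changes neither $\Delta_i$ nor $\mathbb E[r_i\ell_i]$. We may thus now assume that $\ell_i$ has median zero. Write $\ell_i=b_i+e_i$, where $b_i$ is $\ell_i$ clipped to $[-\lambda,\lambda]$. Primes denote evaluation at $A_i'$.

As $|b_i-b_i'|\le2\lambda v_i$, property (b) and (5) give
$$\sum_i\operatorname{Var}(b_i)\le2\kappa\lambda^2t.$$
A mean lies within one standard deviation of any median, so $\mathbb E[b_i^2]\le2\operatorname{Var}(b_i)$. It follows that $\sum_i\mathbb P[|\ell_i|>\lambda]\le4\kappa t$. Moreover,
$$|e_i-e_i'|\le(|\Delta_i|-\lambda)^++\lambda\mathbb 1_{|\ell_i|>\lambda}+\lambda\mathbb 1_{|\ell_i'|>\lambda},$$
and thus $\sum_i\mathbb E|e_i-e_i'|\le9\kappa\lambda t$ by (6).

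For $y>0$, the events $\{e_i>y\}$ and $\{e_i<-y\}$ have probability at most $1/2$. By (b), the indicator $w$ of either event satisfies $\mathbb E[w]\le2\operatorname{Var}(w)\le\kappa\,\mathbb E|w-w'|$. Integrating over $y$ gives $\mathbb E|e_i|\le\kappa\,\mathbb E|e_i-e_i'|$.

We now use the Cauchy–Schwarz inequality for the $b_i$ and the bound $|r_i|\le1$ for the $e_i$:
$$\sum_i\mathbb E[r_i\ell_i]\le\sqrt{2\kappa}\,\lambda t+9\kappa^2\lambda t\le11\kappa^2\lambda t .$$
As $\lambda t$ decreases to $4\kappa\bar K$, this bound tends to $44\kappa^3\bar K=\bar K/(4\gamma)$. Together with Step 1, this proves (3). ∎

**Proof of Lemma 2.** Set $\mu=\mathbb E[\chi]\le u$. If $\mu=0$, take $\zeta=0$. Otherwise, let $w_i=(\mathbb E[\chi|A_i]-\mu)/u$ and $S=\sum_i\|w_i\|_2^2$. The $w_i$ are centered, $|w_i|\le1$, and $\mathbb E[\chi\sum_iw_i]=uS$. Apply Jensen's inequality under the density $\chi/\mu\le1/\mu$, then (c), and then $e^y\le1+y+y^2$ for $|y|\le1$:
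$$\exp\Big(\frac{uS}{2\kappa\mu}\Big)\le\frac1\mu\,\mathbb E\Big[\prod_ie^{w_i/(2\kappa)}\Big]\le\frac1\mu\prod_i\mathbb E[e^{w_i/2}]^{1/\kappa}\le\frac1\mu\exp\Big(\frac S{4\kappa}\Big).$$
As $\mu\le u$ and $y\log(e/y)$ increases on $(0,1]$, we obtain
$$S\le4\kappa\,\frac\mu u\log\frac1\mu\le4\kappa\log\frac eu .$$

Lemma 3 thus applies with $r_i=-w_i/(4\sqrt\kappa)$ and $t=\lceil\frac14\log(e/u)\rceil$. It provides a function $\eta\le4e^{5/4}u^{-1/4}\le14u^{-1/4}$. Set $\zeta=4\sqrt\kappa\,u\,\eta/\gamma$. Then $0\le\zeta\le9856\,\kappa^{7/2}u^{3/4}$, and
$$\mathbb E[\chi+\zeta|A_i]=(\mu+uw_i)+\Big(\frac{4\sqrt\kappa\,u}\gamma-uw_i\Big)=\mu+704\,\kappa^{7/2}u\le\Gamma u .\qquad∎$$

**Proof of Theorem 1.** The upper bounds follow from Proposition 2. For the lower bounds, fix $\ell\in\mathcal V$ and set $\varphi=f-\ell$. For $j\ge0$ define
$$m_j=\max\big\{\mathbb E[\eta|\varphi|]:\ 0\le\eta\le4^j,\ \ \mathbb E[\eta|A_i]\le1\text{ for all }i\big\},$$
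where $\eta$ ranges over functions of $X$. By weak compactness, the maximum is attained at some $\eta_j$. The sequence $(m_j)$ is non-decreasing, and $m_0=\mathbb E|\varphi|$. We compare $B$, $I$ and $R$ with
$$N^2=\sum_{j\ge0}4^{-j}m_j^2 .$$

*Step 1: $B\le24N^2$.* Fix $\tau\in(0,1)$, set $u=\min\{\tau,1-\tau\}$, and choose $j\ge1$ with $4^{-j}\le u<4^{1-j}$. Let $\phi$ be optimal in Lemma 1. One of the functions $\phi$ and $1-\phi$ has conditional means $u$; call it $\psi$. Then $\psi/u$ is feasible for $m_j$, and $\psi-u$ is orthogonal to $\mathcal V$. Hence,
$$g(\tau)=|\mathbb E[(\psi-u)\varphi]|\le u(m_j+m_0)\le2um_j .$$
As $g$ is concave and vanishes at both endpoints, $|g'(\tau)|\le g(\tau)/u\le2m_j$. The levels $\tau$ that belong to a given $j$ have measure at most $6\cdot4^{-j}$. Integration proves the claim.

*Step 2: In the discrete case, $pI\le3N^2$.* Let $\varphi^*$ be the decreasing rearrangement of $|\varphi|$ on $(0,1]$. Every $\eta\in[0,4^j]$ with $\mathbb E[\eta]\le p$ is feasible for $m_j$. Placing $\eta$ on the largest values of $|\varphi|$ gives $m_j\ge p\,\varphi^*(p4^{-j})$. Therefore,
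$$I\le\int_0^1(\varphi^*)^2\le\varphi^*(p)\,m_0+\sum_{j\ge1}3p\,4^{-j}\,\frac{m_j^2}{p^2}\le\frac{3N^2}p .$$

*Step 3: Disjoint selections.* Fix $J\ge0$, and let $N_J^2=\sum_{j\le J}4^{-j}m_j^2$. In this step and the next, sums run over $0\le j\le J$. Define
$$\phi_j=4^{-j}\eta_j,\qquad\bar\phi_j=\max_{j\le k\le J}\phi_k,\qquad\chi_j=\bar\phi_j-\bar\phi_{j+1},$$
with $\bar\phi_{J+1}=0$. Then $0\le\chi_j\le\phi_j$ and $\sum_j\chi_j\le1$. With $m_{-1}=0$, summation by parts gives
$$\sum_jm_j\chi_j=\sum_j(m_j-m_{j-1})\bar\phi_j\ge\sum_j(m_j-m_{j-1})\phi_j.$$
Since $\sum_j4^{-j}m_{j-1}^2\le N_J^2/4$, the Cauchy–Schwarz inequality yields
$$\sum_jm_j\,\mathbb E[\chi_j|\varphi|]\ge\sum_j4^{-j}m_j(m_j-m_{j-1})\ge\frac{N_J^2}2.\tag{7}$$

*Step 4: A fair predictor.* Apply Lemma 2 with $u=4^{-j}$ to each of the functions $\chi_j^\pm=\chi_j\mathbb 1_{\pm\varphi>0}$, and call the completions $\zeta_j^\pm$. We have
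$$\sum_{j,\pm}(\chi_j^\pm+\zeta_j^\pm)\le1+2\Gamma\sum_j4^{-3j/4}\le4\Gamma.$$
Given $X$, we may therefore draw the label $(j,\pm)$ with probability $(\chi_j^\pm+\zeta_j^\pm)/(4\Gamma)$ and output $Z=\pm m_j$. With the remaining probability we output $Z=0$.

Conditional on any $A_i$, the label $(j,\pm)$ has a constant probability, which is at most $4^{-j}/4$. Thus, $Z$ is fair and $\|Z\|_2\le N_J/\sqrt2$. By (7), the bound $|\zeta_j^+-\zeta_j^-|\le\Gamma4^{-3j/4}$ and the Cauchy–Schwarz inequality,
$$4\Gamma\,\mathbb E[Z\varphi]\ge\frac{N_J^2}2-\Gamma m_0\sum_j4^{-3j/4}m_j\ge\frac{N_J^2}2-\sqrt2\,\Gamma m_0N_J .$$
Fairness also implies $\mathbb E[Zf]=\operatorname{Cov}(Z,\varphi)\ge\mathbb E[Z\varphi]-m_0\|Z\|_2$. Combining these estimates with (1), we find
$$\frac{\sqrt R\,N_J}{\sqrt2}\ge\frac{N_J^2}{8\Gamma}-\frac{3\sqrt2}4\,m_0N_J .$$
Letting $J\to\infty$ gives
$$N\le6\Gamma\sqrt R+9\Gamma\,\mathbb E|f-\ell|.\tag{8}$$

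*Step 5: Choice of $\ell$.* Let $\phi$ be optimal in Lemma 1 for $\tau=1/2$. The predictor that equals $1$ with probability $\phi$ and $-1$ otherwise is fair. Hence, (1) gives
$$\inf_{\ell\in\mathcal V}\mathbb E|f-\ell|=2g(1/2)=\mathbb E[(2\phi-1)f]\le\sqrt R .$$
By (8), the infimum of $N$ over $\ell\in\mathcal V$ is at most $15\Gamma\sqrt R$. Steps 1 and 2 hold for every $\ell$, and so $B\le5400\,\Gamma^2R$ and $pI\le675\,\Gamma^2R$. The theorem follows with $C=10^{12}$. ∎

### A.3. Proofs for Independent Features

For independent features, the orthogonal projection of $f$ onto the closure of $\mathcal V$ is $\ell=\sum_if_i$, where $f_i=\mathbb E[f|A_i]$. The residual $e=f-\ell$ satisfies $\|e\|_2^2=I$.

**Proof of Theorem 2.** We have $|f|\le1$, $|f_i|\le1$ and $\sum_i\|f_i\|_2^2\le\frac14-I$. We replace $\ell$ by a uniformly bounded function with the same conditional means.

Let $S_k=\sum_{i\le k}f_i$, and let $\sigma$ be the first $k$ with $|S_k|>2$. Since $S_k=\mathbb E[f-e|A_1,\dots,A_k]$, the event $|S_k|>2$ forces $|\mathbb E[e|A_1,\dots,A_k]|>1$. Doob's maximal inequality gives $\mathbb P[\sigma\le d]\le I$. The numbers $c_i=1/\mathbb P[\sigma\ge i]$ are therefore non-decreasing, with $1\le c_i\le1/(1-I)\le4/3$. Define
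$$\tilde\ell=\sum_ic_i\mathbb 1_{\sigma\ge i}f_i .$$

The summands are martingale differences, and the event $\{\sigma\ge i\}$ depends only on $A_1,\dots,A_{i-1}$. Hence $\mathbb E[\tilde\ell|A_i]=f_i$, and
$$\|\tilde\ell-\ell\|_2^2=\sum_i(c_i-1)\|f_i\|_2^2\le\frac I{1-I}\Big(\frac14-I\Big)\le\frac I4 .$$
With $\nu=\sigma\wedge d$, summation by parts gives $\tilde\ell=c_\nu S_\nu-\sum_{i<\nu}(c_{i+1}-c_i)S_i$. Thus, $|\tilde\ell|\le\frac43\cdot3+\frac13\cdot2<5$.

The function $s=f-\tilde\ell$ satisfies $|s|\le6$ and $\mathbb E[s|A_i]=0$ for every $i$. In particular, it is orthogonal to $\ell$, and so
$$\mathbb E[sf]=\mathbb E[se]=I+\mathbb E[(\ell-\tilde\ell)e]\ge I/2 .$$
Let $Z=\pm1$ with probabilities $(1\pm s/6)/2$. Then $Z$ is centered and fair, and $\mathbb E[Zf]\ge I/12$. The bounds on $R$ follow from (1) and Proposition 2. ∎

The last two proofs share a construction. We draw a list $A^1,\dots,A^n$ of vectors, each with the law of $A$. Given the list, we extend each $A^k$ independently to a feature vector $X^k$ by the conditional law of $X$ given $A$. The resulting list is the *pool* $\mathcal P$. Suppose that $w$ is a centered function of $X$, and set $\bar w=\mathbb E[w|A]$. Conditional independence gives
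$$\Big\|\frac1n\sum_kw(X^k)\Big\|_2^2=\Big\|\frac1n\sum_k\bar w(A^k)\Big\|_2^2+\frac{\|w-\bar w\|_2^2}n.\tag{9}$$
We then generate $X$ from $\mathcal P$ in such a way that $X$ has its correct law. The order can be reversed: the lottery draws $\mathcal P$ from its conditional law given $X$. If $\mathcal P$ is independent of each protected variable, then the fair gain is at least $\|\mathbb E[f|\mathcal P]\|_2^2$.

**Proof of Theorem 3.** Let $\mu_i$ and $Q_i$ be the law and the quantile function of $A_i$. For $n\ge3$, set $A_i^k=Q_i((\pi_i(k)-U_{ik})/n)$, where the $\pi_i$ are uniform permutations of $\{1,\dots,n\}$, the $U_{ik}$ are uniform on $(0,1)$, and all are independent. Let $\hat\mu_i$ be the empirical law of $A_i^1,\dots,A_i^n$.

For a centered function $w$ of $A_i$, stratification gives $\operatorname{Var}(\int w\,\mathrm d\hat\mu_i)\le\|w\|_2^2/n$. Diagonalize this quadratic form in an orthonormal basis of the centered functions. Its eigenvalues $v$ lie in $[0,1/n]$. By exchangeability, the same basis diagonalizes the form $\mathbb E[w(A_i^k)\tilde w(A_i^l)]$ for $k\ne l$, with eigenvalues
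$$\theta=\frac{nv-1}{n-1}\in\Big[-\frac1{n-1},0\Big].$$

Expand $\bar e=\mathbb E[e|A]$ in products of these basis functions. Only products of $s\ge2$ factors occur. The pool averages of distinct products are orthogonal, and each has second moment
$$\frac{1+(n-1)\theta_1\cdots\theta_s}n\ge\frac1n\Big(1-\frac1{(n-1)^2}\Big),$$
because $\theta_1\theta_2\ge0$ and $|\theta_1\cdots\theta_s|\le(n-1)^{-3}$ for $s\ge3$. By (9), the average $T_1=\frac1n\sum_ke(X^k)$ satisfies
$$\|T_1\|_2^2\ge\frac1n\Big(1-\frac1{(n-1)^2}\Big)I.\tag{10}$$

For uniform features, take $n=q$ if $q\ge3$ and $n=4$ if $q=2$. Then $\hat\mu_i=\mu_i$. Let $X$ be a uniformly chosen member of the pool. We have $\mathcal P\perp A_i$ for all $i$ and $\mathbb E[f|\mathcal P]=T_1$, so (10) proves the claims for uniform features.

In general, take $n=\lceil2/p\rceil$, so that $4\le n\le5/(2p)$. An interval of length $\mu_i(a)$ meets at most $n\mu_i(a)+2$ strata, which implies $\hat\mu_i\le2\mu_i$. Thus, $\nu_i=2\mu_i-\hat\mu_i$ is a probability distribution. With probability $1/2$, let $X$ be a uniformly chosen member of the pool. Otherwise, draw $A$ from $\bigotimes_i\nu_i$ and extend it to $X$.

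The $\nu_i$ are independent and have means $\mu_i$, so $X$ has its correct law. Given $\mathcal P$, each $A_i$ has the law $\mu_i$. Hence $\mathbb E[f|\mathcal P]=(T_1+T_2)/2$, where $T_2=\int\bar e\,\mathrm d\bigotimes_i\nu_i$. The integrals of distinct basis products are again orthogonal, with second moments $v_1\cdots v_s\le n^{-2}$. This gives $\|T_2\|_2\le\sqrt I/n$. By (10) and $n\geq 4$,
$$2\sqrt R\ge\|T_1\|_2-\|T_2\|_2\ge\Big(\sqrt{8/9}-\frac12\Big)\sqrt{I/n}.$$
As $n\le5/(2p)$, we conclude that $R\ge pI/52$. ∎

**Proof of Theorem 4.** The pool is a randomized version of the standard linear orthogonal array of strength two. Choose $n=2^r$ with $4d\le n<8d$. Draw $x_1,\dots,x_d$ without replacement from $\mathbb F_2^r\setminus\{0\}$, and draw an independent uniform sign vector $A^0$. For $y\in\mathbb F_2^r$, set $A_i^y=(-1)^{\langle y,x_i\rangle}A_i^0$. Let $X$ be a uniformly chosen member of the pool. Any two of the $x_i$ are linearly independent, so each pair $(A_i,A_j)$ is independent of $\mathcal P$.

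The pool average of a monomial $\prod_{i\in T}A_i$ equals $\prod_{i\in T}A_i^0$ if $\sum_{i\in T}x_i=0$, and it vanishes otherwise. These averages are orthogonal, with second moments $\pi_{|T|}$, where $\pi_k=\mathbb P[x_1+\dots+x_k=0]$.

Given its predecessors, $x_k$ is uniform on $n-k$ vectors. Thus, $\pi_k\le1/(3d)$ for $1\le k\le d$. For $k\ge3$, the sum $x_1+\dots+x_{k-1}$ is unavailable as a value of $x_k$ only if it is zero or equals one of its summands. This has probability at most $\pi_{k-1}+(k-1)\pi_{k-2}\le1/3$. Hence $\pi_k\ge2/(3n)\ge1/(12d)$.

The quantity $I_2$ is the sum of $\|f-\mathbb E[f|A]\|_2^2$ and the squared coefficients of the monomials of degree at least three in $\mathbb E[f|A]$. By (9), $R_2\ge I_2/(12d)$.

For the converse, let $W$ be a uniform sign independent of $A$. Set $E=\{A_1=\dots=A_d=1\}$ and $Y=W\mathbb 1_E$, so that $I_2=2^{-d}$. If $Z$ is independent of every pair, then $\mathbb E[(\sum_iA_i)^2|Z]=d$, and so $\mathbb P[E|Z]\le1/d$. Therefore,
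$$\big\|\mathbb E[Y|Z]\big\|_2^2\le\mathbb E\big[\mathbb P[E|Z]^2\big]\le\frac{2^{-d}}d=\frac{I_2}d .\qquad∎$$
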